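\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Zeroth-Order Bilevel Optimization with Many Followers:\\ Tight Query Bounds for a High-Dimensional Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zeroth-order bilevel optimization in which the lower level is a strongly monotone game among $N$ followers. One query returns the sampled costs of the leader and of all followers. The leader has $n$ variables, the followers have $m$ in total, and $d=n+m$. Samples may be reused, the sampled costs are smooth, and those of the followers have Lipschitz Hessians. We give an algorithm that reaches expected squared hypergradient norm $\epsilon$ with
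\[
\cO\Big(\frac d\epsilon\sqrt{\chi\min\{NS,\chi/\epsilon\}}\Big)
\]
queries. Here $S\le\infty$ is the size of the sample space, and $\chi\in[1,N]$ measures the effect of one follower's variables on all the followers' costs. We prove a matching lower bound for all randomized algorithms when $m\le n$, $\epsilon$ is small, and $n\ge C\epsilon^{-1}\log(1/\epsilon)$. In this regime, the linear dimension dependence known for one follower survives when $\chi$ is bounded. It fails in general: for $n=m=N$, even exact costs require order $d^2/\epsilon$ queries. Moreover, once $N\ge\chi/\epsilon$, exact and noisy costs have the same complexity. Finally, for exact costs, $N\ge2$ and arbitrary $n,m$, we show that computing one hypergradient with mean squared error $\epsilon\le cn/d$ takes $d\min\{n,N\}$ queries, up to a logarithmic factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the bilevel programming (BLP) problem with one leader and $N$ followers,
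\begin{align}\label{prob}
&\min_{x\in\R^n}\ \psi(x):=f(x,y^*(x))\nonumber\\
&\text{subject to:}\quad y_i^*(x)=\argmin_{y_i\in\R^{m_i}}g_i\big(x,y_i,y^*_{-i}(x)\big),\qquad i=1,\dots,N,
\end{align}
where $f=\EE_\zeta F(\cdot,\zeta)$ and $g_i=\EE_\zeta G_i(\cdot,\zeta)$. Thus $y^*(x)$ is a Nash equilibrium of the followers. Put $m=\sum_im_i$ and $d=n+m$. No derivatives are available. A \emph{query} is one run of a simulator: it specifies a point $(x,y)$ and a sample $\zeta$, and returns all $N+1$ numbers $F(x,y,\zeta),G_1(x,y,\zeta),\dots,G_N(x,y,\zeta)$. The goal is an $\epsilon$-stationary point, meaning a random $\hat x$ with $\EE\|\nabla\psi(\hat x)\|^2\le\epsilon$.

Problems of this form arise when a designer sets prices or incentives for interacting agents, for instance in energy management \cite{cianchi}. Let $V=(\nabla_{y_i}g_i)_{i\le N}$ be the pseudo-gradient of the game. Under the assumptions below,
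\begin{equation}\label{hyper}
\nabla\psi(x)=\nabla_xf-(D_xV)^\top z^*(x),\qquad z^*(x):=(D_yV)^{-\top}\nabla_yf,
\end{equation}
with all derivatives evaluated at $(x,y^*(x))$.

For one follower, Aghasi, Kwon and Ghadimi \cite{akg} showed that the second derivatives in \eqref{hyper} need not raise the dimension dependence above that of single-level optimization. Their penalty method uses $\cO(d/\epsilon^2)$ function values. They also name problems with several lower-level subproblems as a setting for such tools. Their penalty, however, is built from a single lower-level objective, which a game does not have. One might still expect a linear cost. Each query now returns more information, and with exact costs the equilibrium itself can be found with $\cO(m\log(1/\epsilon))$ queries for every $N$. We show that the answer is governed by the \emph{externalities}, that is, by the effect of each follower's variables on the costs of the others. They raise the complexity even when they have no effect on the equilibrium.

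\paragraph{Earlier Work and Our Contributions}
The first fully zeroth-order stochastic BLP method is due to Aghasi and Ghadimi \cite{ag}. Its complexity was improved in \cite{akg}, and Rando and Vaiter \cite{zoba} attained the bound $\cO(d/\epsilon^2)$ with a single loop. These works treat one follower. When derivatives are available, variance reduction gives the rate $\epsilon^{-3/2}$ for smooth samples \cite{yxj}, and a square-root dependence on the size of a finite sum \cite{srba}. For games, cost values have been used to compute equilibria \cite{blm,dfr}. Zeroth-order methods for the leader \cite{cianchi,csy,fp} perturb $x$ and use the resulting equilibria. We know of no lower bound for the leader's problem that accounts for the number of followers in the query model above.

For single-level problems in high dimension, Xia and Yuan \cite{xy} proved the lower bounds $\Omega(d/\epsilon)$ for exact values and $\Omega(d/\epsilon^2)$ for Lipschitz samples that need not be smooth. See \cite{zhang} for a related bound on balls.

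Our main result determines the complexity of \eqref{prob} when $m\le n$, $\epsilon$ is small, and $n\ge C\epsilon^{-1}\log(1/\epsilon)$. Under Assumptions~\ref{as:game}--\ref{as:ext}, it is
\begin{equation}\label{rate}
\Theta\Big(\frac d\epsilon\sqrt{\chi M}\Big),\qquad M:=\min\{NS,\chi/\epsilon\}.
\end{equation}
Here $S$ is the size of the sample space and $\chi\in[1,N]$ is the externality parameter of Assumption~\ref{as:ext}. The upper bound holds for all $n$ and $m$. The table lists special cases in the regime where the bounds match.

\begin{center}
\begin{tabular}{lcc}
\toprule
& exact costs ($S=1$) & noisy costs ($S=\infty$)\\
\midrule
one follower & $d/\epsilon$ & $d/\epsilon^{3/2}$\\
bounded externalities ($\chi=1$) & $(d/\epsilon)\min\{\sqrt N,\epsilon^{-1/2}\}$ & $d/\epsilon^{3/2}$\\
general games ($\chi=N$) & $Nd/\epsilon$ & $Nd/\epsilon^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}

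The first row is for comparison. Its lower bound for exact costs follows from \cite{xy}. Its entry for noisy costs shows that the bound of \cite{akg} can be improved by variance reduction when sampled Hessians are uniformly Lipschitz. Our contribution is the dependence on $N$ and $\chi$, which has three consequences in this regime.
\begin{itemize}
\item With bounded externalities and noisy costs, any number of followers can be handled at the cost of one. The game need not have a potential.
\item In general games the cost is multiplied by $N$, although all $N$ costs are observed at once. For $n=m=N$ it is quadratic in $d$.
\item Externalities act as noise. For $N\ge\chi/\epsilon$, a deterministic simulator has the same complexity as a stochastic one.
\end{itemize}
Our second result covers all proportions between $n$ and $m$. With exact costs, $N\ge2$ and $\epsilon\le cn/d$, one hypergradient costs $d\min\{n,N\}$ queries up to a logarithmic factor.

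The algorithm uses the three-variable iteration of Dagr\'eou et al.\ \cite{soba,srba}, recursive variance reduction \cite{sarah,spider}, Gaussian differences \cite{ns}, and random signs in the manner of Spall \cite{spall} and Hutchinson \cite{hutch}. The lower bound adapts the chain of Carmon et al.\ \cite{carmon} and a cutoff of Arjevani et al.\ \cite{arjevani}. The idea of opening each link of the chain with a direction hidden in a separate workspace is due to Xia and Yuan \cite{xy}. The main new step is to hide each such direction as the partial trace of a random array of externalities, and to bound what simultaneous cost observations reveal about it.

The rest of this section gives the assumptions and the estimator. Section~\ref{sec:upper} analyzes the algorithm, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:all} treats arbitrary dimensions.

\subsection{Main Assumptions}
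Fix a constant $L\ge4$. Write $p=(x,y)$, and let $W(p,\zeta)=(\nabla_{y_i}G_i(p,\zeta))_{i\le N}$ be the sampled pseudo-gradient.

\begin{assumption}\label{as:game}
For all $x,y,y'$ we have $\ip{V(x,y)-V(x,y')}{y-y'}\ge\|y-y'\|^2$. Moreover, $\|V(0,0)\|\le L$ and $\psi(0)-\inf\psi\le L$.
\end{assumption}
In particular, the equilibrium $y^*(x)$ is the unique zero of $V(x,\cdot)$.

\begin{assumption}\label{as:smooth}
Expectation over $\zeta$ commutes with differentiation, and the following hold.
\begin{itemize}
\item[a)] For all $\zeta$ and $i$, the maps $F$, $\nabla F$, $\nabla G_i$, $\nabla^2G_i$, $W$ and $DW$ are $L$-Lipschitz in $p$.
\item[b)] For all $x$ and $i$, $\EE\|\nabla_yG_i(x,y^*(x),\zeta)\|^2\le L^2$.
\end{itemize}
\end{assumption}
For $N=1$, these conditions follow after rescaling from Assumptions 1 and 2 of \cite{akg}, read with Lipschitz constants uniform in the sample and with a finite initial gap.

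\begin{assumption}\label{as:ext}
There is $\chi\in[1,N]$ such that, for all $p,p'$ and every unit vector $e\in\R^d$ supported on the variables of a single follower,
\[
\EE\sum_{i=1}^N\|\nabla^2G_i(p,\zeta)e\|^2\le\chi L^2,\qquad
\EE\sum_{i=1}^N\big\|\big(\nabla^2G_i(p,\zeta)-\nabla^2G_i(p',\zeta)\big)e\big\|^2\le\chi L^2\|p-p'\|^2.
\]
\end{assumption}
With $\chi=N$ this follows from Assumption~\ref{as:smooth}, so it is no restriction. It holds with $\chi=k$ if each follower's variables enter at most $k$ of the $G_i$. It also holds with $\chi=\cO(1)$ for scalar followers with costs $G_i=c_i(x,y_i,\sum_jw_{ij}y_j,\zeta)$, provided the $c_i$ have $L$-Lipschitz gradients and Hessians and the rows and columns of $(w_{ij})$ have Euclidean norm at most one.

For finite $S$, the sample is uniform on a known set of at most $S$ labels, and a query may name any label. Thus $S=1$ means exact costs. For $S=\infty$, the distribution is arbitrary, and a query uses a fresh sample or any earlier one. Answers are exact real numbers. Let $Q$ be the least number of queries with which a randomized adaptive algorithm finds an $\epsilon$-stationary point of every instance satisfying Assumptions~\ref{as:game}--\ref{as:ext} with the given $n,m,N,\chi,S$. The block sizes $m_i\ge1$ are part of the instance and are known to the algorithm.

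\subsection{Zeroth-order Approximations}
For $s=(x,y,z)\in\R^d\times\R^m$ with $\|z\|\le L$, define $H(s)=(H_x,H_y,H_z)$ by
\[
(H_x,H_y)=\nabla f(p)-DV(p)^\top z,\qquad H_z=V(p).
\]
By \eqref{hyper},
\begin{equation}\label{Hstar}
H(x,y^*(x),z^*(x))=(\nabla\psi(x),0,0).
\end{equation}
The difficulty lies in $DV^\top z$, which differentiates each cost in a different direction. Random signs allow a single direction to serve all the costs. Draw independently a sample $\zeta$, a vector $u=(u_x,u_y)\sim\mathcal N(0,I_d)$, and uniform signs $\sigma\in\{\pm1\}^N$. Put
\[
G_\sigma=\sum_i\sigma_iG_i,\qquad z_\sigma=(0,\sigma_1z_1,\dots,\sigma_Nz_N)\in\R^d.
\]
Suppressing $\zeta$, define the estimator $\tilde H^\mu(s)$ with smoothing parameter $\mu>0$ by
\begin{align*}
(\tilde H^\mu_x,\tilde H^\mu_y)&=\Big[\frac{F(p+\mu u)-F(p)}\mu\\
&\qquad-\frac{G_\sigma(p+\mu u+\mu z_\sigma)-G_\sigma(p+\mu u)-G_\sigma(p+\mu z_\sigma)+G_\sigma(p)}{\mu^2}\Big]u,\\
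(\tilde H^\mu_z)_i&=\frac{G_i(x,y+\mu u_y)-G_i(x,y)}\mu\,(u_y)_i,\qquad i=1,\dots,N.
\end{align*}
It uses five queries. Let $\tilde H^0$ denote its limit as $\mu\to0$.

\begin{proposition}\label{prop:est}
Under Assumptions~\ref{as:game}--\ref{as:ext}, the following hold for all $s,s'$ with $\|z\|,\|z'\|\le L$.
\begin{itemize}
\item[a)] $\EE\tilde H^0(s)=H(s)$ and $\EE\|\tilde H^0(s)\|^2\le C\chi d\,(1+\|y-y^*(x)\|^2)$.
\item[b)] With the same $(\zeta,u,\sigma)$ at both points, $\EE\|\tilde H^0(s)-\tilde H^0(s')\|^2\le C\chi d\,\|s-s'\|^2$.
\item[c)] $\|\tilde H^\mu(s)-\tilde H^0(s)\|\le C\mu N(1+\|u\|^3)$.
\item[d)] If $S<\infty$, coordinate differences give $H(s)$ within $C\mu N\sqrt d$ from at most $(d+1)(N+1)S$ queries. This part does not use Assumptions~\ref{as:smooth}(b) and~\ref{as:ext}.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:est}.
\end{proof}

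\subsection{Notation and Definitions}
Vectors carry the Euclidean norm. Matrices and higher derivatives carry the operator norm. The symbol $\odot$ is the entrywise product, so $\|a\odot b\|\le\|a\|\|b\|$, and $\diag A$ is the vector of diagonal entries of $A$. The positive constants $C,c$, and those in $\cO,\Omega,\Theta$, depend only on $L$ and may change from line to line.

\section{A Zeroth-Order Algorithm for Many Followers}\label{sec:upper}
Algorithm~\ref{alg} moves $x$, $y$ and $z$ together, using a running estimate of $H$. Let $\epsilon\in(0,1]$, and let $\delta\in(0,1)$ be a small number to be chosen in terms of $L$. Until it is chosen, the constants $C$ do not depend on $\delta$. With $M$ as in \eqref{rate}, set
\begin{equation}\label{params}
\begin{gathered}
K=\Big\lceil\frac1{\delta^3\epsilon}\Big\rceil,\qquad \ell=\big\lceil\sqrt{M/\chi}\,\big\rceil,\qquad \beta=\frac1{L^2},\\
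b_0=\Big\lceil\frac{\chi d}{\delta^2\epsilon}\Big\rceil,\qquad b=\Big\lceil\frac{\chi d\ell}{\delta^2}\Big\rceil,\qquad \mu=\frac{\delta\sqrt\epsilon}{\ell Nd^{3/2}}.
\end{gathered}
\end{equation}
Note that $\chi\le M\le\chi/\epsilon$. Hence $\ell\le2\sqrt{M/\chi}$, $\ell\le K$ and $\ell\epsilon\le2$.

\begin{algorithm}[ht]
\caption{Zeroth-order Bilevel Method with Random Signs}\label{alg}
Start from $s_0=(x_0,y_0,z_0)=0$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item If $\ell$ divides $k$, refresh the estimate. When $NS\le\chi/\epsilon$, compute $\hat H^k\approx H(s_k)$ by Proposition~\ref{prop:est}(d). Otherwise let $\hat H^k$ be the mean of $b_0$ independent copies of $\tilde H^\mu(s_k)$.
\item If $\ell$ does not divide $k$, let $\hat H^k$ be $\hat H^{k-1}$ plus the mean of $b$ independent copies of $\tilde H^\mu(s_k)-\tilde H^\mu(s_{k-1})$. Each copy uses the same $(\zeta,u,\sigma)$ at both points.
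\item Set
\[
x_{k+1}=x_k-\delta\hat H^k_x,\qquad y_{k+1}=y_k-\beta\hat H^k_z,\qquad z_{k+1}=\mathrm{Proj}_{\|z\|\le L}\big(z_k+\beta\hat H^k_y\big).
\]
\end{enumerate}
Output $\hat x$ chosen uniformly from $x_0,\dots,x_{K-1}$.
\end{algorithm}

For a random sequence $(a_k)$, write $[a]=(K^{-1}\sum_{k<K}\EE\|a_k\|^2)^{1/2}$. This is a norm. Define
\[
a_k=\|y_k-y^*(x_k)\|,\quad a'_k=\|z_k-z^*(x_k)\|,\quad e_k=\hat H^k-H(s_k),\quad \Delta s_k=s_{k+1}-s_k,
\]
and put $\mathcal E=[a]+[a']+[\Delta s]$ and $\mathcal G^2=\EE\|\nabla\psi(\hat x)\|^2$. These quantities are finite by Proposition~\ref{prop:est} and induction on $k$.

\subsection{Tracking Analysis}
We first bound the lower-level errors in terms of the estimation error.

\begin{lemma}\label{lem:track}
For sufficiently small $\delta$, we have $\mathcal E\le C(\delta\mathcal G+[e]+K^{-1/2})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic} of the Appendix, $y^*$, $z^*$ and $H$ are Lipschitz, and the exact updates contract by a factor $\varrho<1$. Since projection is nonexpansive and $\|z^*\|\le L$,
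\begin{align*}
a_{k+1}&\le\varrho a_k+C(\|e_k\|+\|\Delta x_k\|),\\
a'_{k+1}&\le\varrho a'_k+C(a_k+\|e_k\|+\|\Delta x_k\|).
\end{align*}
Also $a_0,a'_0\le L$. Applying $[\cdot]$ to these two inequalities in turn gives
\begin{equation}\label{aa}
[a]+[a']\le C([e]+[\Delta x]+K^{-1/2}).
\end{equation}
By \eqref{Hstar},
\begin{equation}\label{Herr}
\|\hat H^k-(\nabla\psi(x_k),0,0)\|\le C(a_k+a'_k)+\|e_k\|.
\end{equation}
Consequently $[\Delta x]\le\delta\mathcal G+C\delta([a]+[a']+[e])$ and $[\Delta y]+[\Delta z]\le C([a]+[a']+[e])$. Substitute the first bound into \eqref{aa} and absorb the term $C\delta([a]+[a'])$. This bounds $[a]+[a']$ as claimed, and the bound on $[\Delta s]$ follows.
\end{proof}

The next lemma gives a bound in the other direction.

\begin{lemma}\label{lem:err}
We have $[e]\le C\delta(\sqrt\epsilon+\mathcal E)$.
\end{lemma}
\begin{proof}
Let $k_0\le k$ be the last refresh. Define $e_k^0$ as $e_k$, at the same iterates, but with every finite difference replaced by its limit. By Proposition~\ref{prop:est}(c,d),
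\[
(\EE\|e_k-e^0_k\|^2)^{1/2}\le C\ell\mu Nd^{3/2}=C\delta\sqrt\epsilon.
\]
The vector $e_k^0$ is a sum of martingale differences, one for each of the steps $k_0,\dots,k$. The first is zero if coordinate differences are used. By Proposition~\ref{prop:est}(a,b) and \eqref{params},
\[
\EE\|e_k^0\|^2\le C\delta^2\epsilon\,(1+\EE a_{k_0}^2)+\frac{C\delta^2}\ell\sum_{j=k_0}^{k-1}\EE\|\Delta s_j\|^2.
\]
When we sum over $k$, each $a_{k_0}$ and each $\Delta s_j$ occurs at most $\ell$ times. Since $\ell\epsilon\le2$, we get $[e^0]^2\le C\delta^2(\epsilon+[a]^2+[\Delta s]^2)$.
\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:game}--\ref{as:ext} hold and let $\epsilon\in(0,1]$. For a sufficiently small $\delta$ depending only on $L$, Algorithm~\ref{alg} returns an $\epsilon$-stationary point after at most
\[
C\,\frac d\epsilon\sqrt{\chi\min\{NS,\chi/\epsilon\}}
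\]
queries. For $S=\infty$, each drawn sample is used in at most ten queries.
\end{theorem}
\begin{proof}
Since $K^{-1/2}\le\delta\sqrt\epsilon$, Lemmas~\ref{lem:track} and~\ref{lem:err} give $\mathcal E+[e]\le C\delta(\mathcal G+\sqrt\epsilon)$ for small $\delta$. If $1/\delta$ exceeds the Lipschitz constant of $\nabla\psi$, then
\[
\psi(x_{k+1})\le\psi(x_k)-\frac\delta2\|\nabla\psi(x_k)\|^2+\frac\delta2\|\hat H_x^k-\nabla\psi(x_k)\|^2.
\]
Summing over $k$ and using \eqref{Herr},
\[
\mathcal G^2\le\frac{2L}{\delta K}+C(\mathcal E+[e])^2\le C\delta^2(\mathcal G^2+\epsilon).
\]
Choose $\delta$ so that $C\delta^2\le1/2$. Then $\mathcal G^2\le\epsilon$.

There are at most $2K/\ell$ refreshes, each costing $\cO(dM)$ queries. Every other step costs $\cO(\chi d\ell)$. The total is $\cO(Kd(M/\ell+\chi\ell))=\cO(d\sqrt{\chi M}/\epsilon)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
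We first hide one direction in the followers' costs so that finding it takes order $nNS$ queries. We then force the leader to find $T$ such directions in succession. The constants in this section are absolute.

\subsection{Hiding a Direction in the Externalities}
Let $a_{\zeta ij}\sim\mathcal N(0,I_r/r)$ be independent, for $\zeta\le S$ and $i,j\le N$. We call this family a \emph{Gaussian array}. Define
\begin{equation}\label{array}
A_\zeta(w)=\big(\ip{a_{\zeta ij}}w\big)_{i,j\le N}\in\R^{N\times N},\qquad v=\frac1{\sqrt{NS}}\sum_{\zeta,i}a_{\zeta ii}\sim\mathcal N(0,I_r/r).
\end{equation}
Suppose the cost of follower $i$ contains the term $(A_\zeta(w)y)_i$. Only the diagonal entry affects that follower's best response. A query, however, reveals the product $A_\zeta(w)y$, in which the diagonal is mixed with the externalities. We call such a product a \emph{measurement}.

\begin{lemma}\label{lem:info}
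Suppose a deterministic procedure makes $q$ adaptive measurements of a Gaussian array.
\begin{itemize}
\item[a)] Given the answers, $v\sim\mathcal N(\hat v,(I-E)/r)$, where $\hat v$ and $E$ are determined by the answers, $0\preceq E\preceq I$, and $\tr E\le q/(NS)$.
\item[b)] Let $\rho>0$ and $q\le\rho^2rNS/4$. For any vector $w$ determined by the answers,
\[
\PP\big(|\ip vw|>2\rho\|w\|\big)\le3e^{-\rho^2r/8}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $a_{\zeta i}\in\R^{N\times r}$ have rows $a_{\zeta ij}^\top$. A measurement returns the Frobenius products $(\ip{a_{\zeta i}}X)_{i\le N}$ with $X=yw^\top$. The key point is that the same $X$ is used for every $i$.

Orthonormalize each $X$ against the earlier ones with the same label, replacing it by zero if it lies in their span. This does not change the information. Let $X_1,\dots,X_q$ be the resulting matrices and $\omega_1,\dots,\omega_q\in\R^N$ their answers. By induction on the number of measurements, given the past, the components of the $a_{\zeta i}$ orthogonal to the matrices used with label $\zeta$ remain independent centered Gaussians, with variance $1/r$ in every such direction. In particular, given the past, $\omega_l\sim\mathcal N(0,I_N/r)$ whenever $X_l\ne0$.

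The vector $v$ uses only row $i$ of $a_{\zeta i}$. Adding the conditional means and covariances of these rows shows that $v\sim\mathcal N(\hat v,(I-E)/r)$, with
\[
\hat v=\frac1{\sqrt{NS}}\sum_{l\le q}X_l^\top\omega_l,\qquad E=\frac1{NS}\sum_{l\le q}X_l^\top X_l.
\]
We have $E\preceq I$ because $(I-E)/r$ is a covariance, and $\tr E\le q/(NS)$ because $\|X_l\|_F\le1$. This proves (a).

For (b) we use the method of mixtures, as in \cite{aps}. The increments of $\hat v$ are conditionally centered Gaussians whose covariances add up to $E/r$. Hence, for each fixed $g\in\R^r$,
\[
\EE\exp\big(\sqrt r\ip g{\hat v}-g^\top Eg/2\big)=1.
\]
Integrating over $g\sim\mathcal N(0,I_r)$ gives
\[
\EE\Big[\det(I+E)^{-1/2}\exp\Big(\frac r2\hat v^\top(I+E)^{-1}\hat v\Big)\Big]=1.
\]
Since $(I+E)^{-1}\succeq I/2$ and $\det(I+E)\le e^{\tr E}$, we obtain $\EE e^{r\|\hat v\|^2/4}\le e^{q/(2NS)}$. Therefore $\PP(\|\hat v\|>\rho)\le e^{-\rho^2r/8}$. By (a), also $\PP(|\ip{v-\hat v}w|>\rho\|w\|)\le2e^{-\rho^2r/2}$.
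\end{proof}

\subsection{A Chain of Hidden Directions}
Fix a smooth even function $\kappa:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $h=1-\kappa$. For $R\ge1$ and a vector $a$ of any dimension, let
\[
\pi_R(a)=\kappa(\|a\|/R)\,a,\qquad P_R(a)=R^2\int_0^{\|a\|/R}\!\!\int_0^t\kappa(s)\,ds\,dt.
\]
For $\|a\|\le R$ we have $\pi_R(a)=a$ and $P_R(a)=\|a\|^2/2$. For $\|a\|\ge R$ we have $R\le\|\nabla P_R(a)\|\le2R$. Everywhere, $\|\pi_R\|\le2R$, $\|\nabla^2P_R\|\le1$, and $\|D^j\pi_R\|\le CR^{1-j}$ for $j\le3$.

Fix also smooth, nonnegative, nondecreasing functions $\Psi,\Phi$ with compactly supported derivatives, such that
\[
\Psi=0\text{ on }(-\infty,10],\qquad\Psi=1\text{ on }[11,\infty),\qquad\Phi'=12\text{ on }[-2,11].
\]

Let $r=\lfloor n/2\rfloor$ and $1\le T\le n/4$. Split the leader's variable as $(\xi,w)\in\R^{n-r}\times\R^r$. Take a uniformly random orthonormal family $u_1,\dots,u_T\in\R^{n-r}$. Independently, take $T$ independent Gaussian arrays, with matrices $A^k_\zeta$ and directions $v_k$ as in \eqref{array}. For a large constant $R_0$, put
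\[
R=R_0\sqrt T,\qquad t_0=11,\qquad t_k=\ip{u_k}{\pi_R(\xi)},\qquad\bar w=\pi_{R_0}(w).
\]
For $k=1,\dots,T$, define
\begin{gather*}
\Lambda_k(t)=\kappa\big(2\|(h(t_j))_{j\ge k}\|\big),\\
\varphi_k(t)=12\,t_k\Psi(t_{k-1})\Lambda_k(t),\qquad\gamma_k(t)=h(t_{k-1}/5)\,\Lambda_k(t/2).
\end{gather*}
The cutoff $\Lambda_k$ equals $1$ if $|t_j|\le1$ for all $j\ge k$, and $0$ if $|t_j|\ge2$ for some $j\ge k$. On $\supp\gamma_k$ we therefore have $|t_{k-1}|\ge5$ and $|t_j|\le4$ for $j\ge k$. On $\supp\varphi_k$ we have $t_{k-1}\ge10$ and $|t_j|\le2$ for $j\ge k$. It follows that
\begin{equation}\label{supports}
\text{the closed sets }\supp\gamma_k\text{ are disjoint, and }\gamma_k=1\text{ on }\supp\varphi_k.
\end{equation}
For a small constant $\eta\in(0,1]$, set
\begin{align*}
\Pi(\xi)&=P_R(\xi)-\sum_k\Psi(t_{k-1})\Phi(t_k),\\
\bar f(\xi,w)&=\eta\Big[\Pi(\xi)+\sum_k\varphi_k(t)\,\kappa\big(4\ip{v_k}{\bar w}\big)\Big]+P_{R_0}(w)+\frac12\sum_k\gamma_k(t)^2,\\
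\bar\psi(\xi,w)&=\bar f(\xi,w)-\sum_k\gamma_k(t)\ip{v_k}{\bar w},\\
\Gamma_\zeta(\xi,w,y)&=\sum_k\gamma_k(t)\,A^k_\zeta(\bar w)\,\pi_1(y),\qquad y\in\R^N.
\end{align*}
Here $\Pi$ is the chain. The term containing $\varphi_k$ is a gate, which hides $u_k$ until $w$ correlates with $v_k$. The map $\Gamma_\zeta$ will enter the followers' costs, and their equilibrium will turn $\bar f$ into $\bar\psi$.

For a small constant $\delta_0\in(0,1/10]$, call the arrays \emph{regular} if, for all $k,\zeta,w$,
\[
\|A^k_\zeta(w)\|\le20\|w\|,\qquad\|\diag A^k_\zeta(w)\|\le20\|w\|,\qquad\big|\|v_k\|^2-1\big|\le\delta_0.
\]
The first property of the construction is that a stationary point must complete the chain.

\begin{lemma}\label{lem:stat}
The constants $R_0,\eta,\delta_0$ can be chosen so that, for regular arrays, $\|\nabla\bar\psi(\xi,w)\|\le\delta_0$ implies $t_T\ge11$.
\end{lemma}
\begin{proof}
The functions $\varphi_k,\gamma_k$ and their first three derivatives are bounded by absolute constants; see Appendix~\ref{app:reg}. By \eqref{supports}, near the given point the sums containing $\varphi_k$ or $\gamma_k$ reduce to a single index $k$. Write $\gamma=\gamma_k(t)$ and $v=v_k$.

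The terms of $\bar\psi$ other than $P_{R_0}$ have $w$-gradient bounded independently of $R_0$. For large $R_0$, the hypothesis therefore forces $\|w\|<R_0$. Then $\bar w=w$, and the $w$-gradient gives
\[
\|w-\gamma v\|\le\delta_0+C\eta\le1/4
\]
for small $\eta$. If $t\in\supp\varphi_k$, then $\gamma=1$ and $\ip vw\ge\|v\|^2-\|v\|/4>1/2$, so the gate vanishes near the point. It also vanishes near the point if $t\notin\supp\varphi_k$. In both cases,
\[
\nabla_w\bar\psi=w-\gamma v,\qquad\nabla_\xi\bar\psi=\eta\nabla\Pi+(\gamma-\ip vw)\nabla_\xi\gamma_k.
\]
The first identity gives $|\gamma-\ip vw|\le3\delta_0$. The second then gives $\|\nabla\Pi\|\le C\delta_0/\eta$, which is less than $1$ for small $\delta_0$.

The sum in $\Pi$ has gradient norm at most $C\sqrt T$, with $C$ independent of $R_0$. For large $R_0$, we conclude that $\|\xi\|<R$, so $\pi_R(\xi)=\xi$. Suppose that some $t_j<11$, and take the first such $j$. Then $\Psi(t_{j-1})=1$, and since $\Psi',\Phi\ge0$,
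\[
\ip{u_j}{\nabla\Pi}\le t_j-\Phi'(t_j)\le-1.
\]
This contradicts $\|\nabla\Pi\|<1$.
\end{proof}

We fix these constants from now on. The second property is that the chain reveals one link at a time.

\begin{lemma}\label{lem:hide}
Let $\bar f^{(k)}$ and $\Gamma^{(k)}_\zeta$ be obtained by replacing $t_k,\dots,t_T$ with zero in the formulas for $\bar f$ and $\Gamma_\zeta$. Their values at $(\xi,w,y)$ are determined by $u_1,\dots,u_{k-1}$, the first $k-1$ arrays, and one measurement of array $k$. These values agree with those of $\bar f$ and $\Gamma_\zeta$ whenever
\begin{equation}\label{quiet}
\max_{j\ge k}|t_j|\le1\qquad\text{and}\qquad|\ip{v_k}{\bar w}|\le1/4.
\end{equation}
\end{lemma}
\begin{proof}
After the replacement, all summands with index above $k$ vanish, and so does $\varphi_k$. Array $k$ enters only through $A_\zeta^k(\bar w)\pi_1(y)$. This proves the first claim.

Under \eqref{quiet}, the summands with index above $k$ already vanish. The functions $\gamma_j$ with $j\le k$ and $\varphi_j$ with $j<k$ see $t_k,\dots,t_T$ only through values of $h$ that are zero. Finally, the $k$th chain term and its gate add up to
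\[
-\Psi(t_{k-1})\big(\Phi(t_k)-12t_k\big)=-\Psi(t_{k-1})\Phi(0).\qedhere
\]
\end{proof}

We now scale the construction into a BLP with $N$ scalar followers and $S$ equally likely samples. For a large constant $C_1$, let
\begin{equation}\label{scales}
\theta=\frac{2\sqrt\epsilon}{\delta_0},\qquad\tau=\theta\sqrt S,\qquad\lambda=C_1\theta\sqrt{\frac{NS}\chi},\qquad T=\Big\lfloor\frac1{C_1\theta\lambda}\Big\rfloor,
\end{equation}
and define
\begin{equation}\label{instance}
\begin{aligned}
F(x,y,\zeta)&=\theta\lambda\,\bar f(x/\lambda)-\frac2{\sqrt N}\sum_iy_i,\\
G_i(x,y,\zeta)&=y_i^2-\tau\lambda^2\,\Gamma_{\zeta,i}(x/\lambda,y/\lambda).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:reg}
There are constants $C_1\ge1$ and $c_1\in(0,1)$ with the following property. If $1\le\chi\le N$ and $NS\le c_1\chi/\epsilon$, then $1\le T\le1/\epsilon$. If also $n\ge4T$ and the arrays are regular, then \eqref{instance} satisfies Assumptions~\ref{as:game}--\ref{as:ext} with $L=4$, and $\psi(x)=\theta\lambda\,\bar\psi(x/\lambda)$.
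\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:reg}.
\end{proof}

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $n\ge C\epsilon^{-1}\log(1/\epsilon)$, $1\le\chi\le N\le\min\{n,m\}$, and $1\le S\le\infty$. Then
\[
Q\ge c\,\frac n\epsilon\sqrt{\chi\min\{NS,\chi/\epsilon\}}.
\]
\end{theorem}
\begin{proof}
\emph{Reduction.} Let $M_1=c_1\chi/\epsilon$, which is at least $2\chi$ for small $\epsilon$. Put $N'=\min\{N,\lfloor M_1\rfloor\}$ and $S'=\min\{S,\lfloor M_1/N'\rfloor\}$. Then $\chi\le N'$ and $c_1M/2\le N'S'\le M_1$. We use $S'$ labels and one coordinate from each of $N'$ followers. Every other coordinate contributes only its square to its owner's cost, which preserves the assumptions. We allow the algorithm to choose labels, since this can simulate random sampling. Renaming $N',S'$ as $N,S$, we may thus assume that $NS\le c_1\chi/\epsilon$ and use the random instance \eqref{instance}.

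\emph{A simulated run.} Let $\rho=1/(16R_0)$ and $q=\lfloor\rho^2rNS/4\rfloor$. Consider an algorithm that makes at most $Tq$ queries, and fix its internal randomness. Divide its queries into $T$ consecutive phases of length $q$. In the simulated run, answer the queries of phase $k$ using $\bar f^{(k)}$ and $\Gamma^{(k)}_\zeta$. We bound the probability that a query of phase $k$, divided by $\lambda$, violates \eqref{quiet}.

Condition on all the arrays and on $u_1,\dots,u_{k-1}$. By Lemma~\ref{lem:hide}, the query is then fixed. Each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. Since $\|\pi_R\|\le2R$, Lemma~\ref{lem:gauss}(b) gives
\[
\PP(|t_j|>1)\le2e^{-n/(32R^2)}.
\]
The same bound holds for $t_T$ at the output, because the simulated run never uses $u_T$.

Next condition on all the $u_j$ and on the first $k-1$ arrays. The earlier phases are then fixed, and phase $k$ is a deterministic procedure making at most $q$ measurements of array $k$. Since $\|\bar w\|\le2R_0$, Lemma~\ref{lem:info}(b) gives
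\[
\PP\big(|\ip{v_k}{\bar w}|>1/4\big)\le3e^{-\rho^2r/8}.
\]
Finally, $N\le n\le3r$, so by Lemma~\ref{lem:gauss} the arrays fail to be regular with probability at most $CTSe^{-cn}$.

We have $T\le1/\epsilon$, $S\le1/\epsilon$, $q\le n^2/\epsilon$ and $R^2\le R_0^2/\epsilon$. The union of all these bad events therefore has probability at most $Cn^2\epsilon^{-3}e^{-c\epsilon n}$. The hypothesis on $n$ makes this at most $1/2$.

\emph{The real run.} Outside the bad events, Lemma~\ref{lem:hide} and induction on the queries show that the real and simulated runs coincide. The output then has $t_T\le1$. By Lemmas~\ref{lem:stat} and~\ref{lem:reg}, the instance is admissible and $\|\nabla\psi(\hat x)\|>\theta\delta_0=2\sqrt\epsilon$. Averaging over the internal randomness, we find one admissible instance on which this happens with probability at least $1/2$. On that instance $\EE\|\nabla\psi(\hat x)\|^2\ge2\epsilon$. Hence
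\[
Q>Tq\ge\frac c\epsilon\sqrt{\frac\chi{NS}}\cdot nNS=c\,\frac n\epsilon\sqrt{\chi NS}.\qedhere
\]
\end{proof}

Since $N\le m$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the main result.

\begin{corollary}\label{cor:main}
Let $m\le n$, $0<\epsilon\le c$ and $n\ge C\epsilon^{-1}\log(1/\epsilon)$. For all $1\le\chi\le N\le m$ and $1\le S\le\infty$, the query complexity under Assumptions~\ref{as:game}--\ref{as:ext} is
\[
Q=\Theta\Big(\frac d\epsilon\sqrt{\chi\min\{NS,\chi/\epsilon\}}\Big).
\]
\end{corollary}

In the hard instance, all equilibria lie in the ball $\|y\|<\lambda$, where $V_i$ depends only on $x$ and $y_i$. The followers therefore do not interact strategically there. The externalities only obscure the derivatives that the leader needs.

\section{Hypergradients in Arbitrary Dimensions}\label{sec:all}
When the leader has few variables, it can differentiate the equilibrium along each of them and avoid the transposed system in \eqref{hyper}. We show that, for exact costs and high accuracy, the better of the two approaches is nearly optimal.

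In this section $S=1$, and only Assumptions~\ref{as:game} and~\ref{as:smooth}(a) are imposed. Let $Q_\nabla$ be the least number of queries with which an algorithm estimates $\nabla\psi(0)$ with mean squared error at most $\epsilon$ on every such instance with the given $n,m,N$.

\begin{theorem}\label{thm:all}
For all $n\ge1$, $2\le N\le m$ and $0<\epsilon\le cn/d$,
\[
c\,d\min\{n,N\}\le Q_\nabla\le C\,d\min\{n,N\}\log(d/\epsilon).
\]
The lower bound holds even for quadratic follower costs. It also holds for finding an $\epsilon$-stationary point in this class.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Finite differences give, to any prescribed precision, $V(p)$ from $m+1$ queries, a product of $DV(p)$ with a vector from $2(m+1)$ queries, and $\nabla f(p)$ from $d+1$ queries. Each iteration below contracts by Lemma~\ref{lem:basic}, so $\cO(\log(d/\epsilon))$ steps suffice.

First approximate $y^*(0)$ by iterating $y\leftarrow y-\beta V(0,y)$ from $y=0$. This is enough because the expression in \eqref{hyper} is Lipschitz in $y$. At the resulting point, there are two options.
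\begin{itemize}
\item Iterate $z\leftarrow\mathrm{Proj}_{\|z\|\le L}(z+\beta H_y)$ and output $H_x$. Each step costs $\cO(dN)$ queries by Proposition~\ref{prop:est}(d).
\item For each coordinate vector $e_l\in\R^n$, iterate $\dot y_l\leftarrow\dot y_l-\beta(D_xV\,e_l+D_yV\,\dot y_l)$, and output the numbers $\partial_{x_l}f+\ip{\nabla_yf}{\dot y_l}$. One step for all $l$ costs $\cO(nm)$ queries.
\end{itemize}
The cheaper option gives the bound.

\emph{Lower bound.} Put $N'=\min\{n,N-1\}\ge\min\{n,N\}/2$ and $\tau=1/100$. Let the first $N'$ followers be scalar, with variables $\bar y\in\R^{N'}$. The others share the remaining variables $y'\in\R^{m-N'}$. Take
\[
f=P_1(x)-\frac1{\sqrt{N'}}\sum_{i\le N'}\bar y_i.
\]
Let $A$ and $v$ come from a Gaussian array with one label, $N'$ followers, and the dimension $r$ specified below. In both of the following cases, $r\ge d/5$ and $\psi(x)=P_1(x)-\ip\nu x$ for a random vector $\nu$. Fix the internal randomness of an algorithm that makes $q\le rN'/4$ queries.

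If $m\le4n$, take $r=n$. Set $g_i=\bar y_i^2-\tau(A(x)\bar y)_i$ for $i\le N'$, and $g_i=\|y_i\|^2$ otherwise. Then $\nu=\tau v/2$. By Lemma~\ref{lem:info}(a), the conditional covariance of $v$ given the answers has trace at least $3/4$.

If $m>4n$, take $r=m-N'$. Let $B\in\R^{r\times n}$ be independent of $A$, with independent $\mathcal N(0,1/r)$ entries. Set
\[
g_i=\bar y_i^2-\tau(A(y')\bar y)_i\quad(i\le N'),\qquad g_i=\|y_i\|^2-\tau\ip{y'}{Bx}\quad(i>N').
\]
At equilibrium $y'=\tau Bx/2$ and $\bar y=\tau\diag A(y')/2$, so $\nu=\tau^2B^\top v/4$. Each query gives one measurement of $A$ and one linear functional of $B$. Given the answers, $A$ and $B$ therefore remain independent Gaussians. The covariance of $v$ is $(I-E)/r$ with $\tr E\le q/N'$. The covariance of the vector of entries of $B$ is $1/r$ times a projection of corank at most $q$. So the covariances of the columns of $B$ add up to $(n/r)(I-E')$, with $0\preceq E'\preceq I$ and $\tr E'\le q/n$. Conditioning further on $v$ shows that the covariance of $B^\top v$ has trace at least
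\[
\frac n{r^2}\tr\big((I-E)(I-E')\big)\ge\frac n{r^2}(r-\tr E-\tr E')\ge\frac n{2r}.
\]

In both cases, every estimate $\hat\nu$ has conditional mean squared error at least $cn/d$. Given the answers, the entries of $\nu-\hat\nu$ are polynomials of degree at most two in Gaussian variables. By Lemma~\ref{lem:gauss}(c), $\|\nu-\hat\nu\|^2\ge cn/d$ with probability at least $1/324$.

By Lemma~\ref{lem:gauss}(a), the maps $A$, $\diag A$ and $B$ have norm at most $20$, except with probability $3e^{-20}$. On that event $\|\nabla^2g_i\|\le3$, $\|DV-(0,2I)\|\le40\tau<1$, and $\|\nu\|\le1$. Also $V(0,0)=0$, $\|\nabla f\|\le3$, $\|\nabla^2f\|\le1$, and $P_1(x)\ge\|x\|-1/2$. The instance is therefore admissible. Since $3e^{-20}<1/648$, some admissible instance has mean squared error at least $cn/d$.

Finally, $\nabla\psi(x)=\nabla P_1(x)-\nu$. An estimate of $\nabla\psi(0)$ with mean squared error $\epsilon$, or an $\epsilon$-stationary point, would thus give an estimate of $\nu$ with mean squared error $\epsilon$. For $\epsilon$ below a small multiple of $n/d$, both tasks need more than $rN'/4\ge d\min\{n,N\}/40$ queries.
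\end{proof}

\section{Conclusion}
For smooth, strongly monotone follower games with $m\le n$ and a high-dimensional leader, we determined the zeroth-order complexity of BLP up to constants in the dimension, the accuracy, the number of followers, the number of samples and the size of the externalities. The linear dimension dependence of \cite{akg} extends to games with bounded externalities and fails in general. We did not track the dependence on $L$. For $m\gg n$, Theorem~\ref{thm:all} gives the cost of one accurate hypergradient from exact costs, but the joint dependence of the optimization problem on $m$ and $\epsilon$ is not determined here.

\section*{Appendix (Supplement)}
\appendix

\section{General Auxiliary Results}
\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:game} and~\ref{as:smooth}(a) hold. Put $\beta=L^{-2}$ and $\varrho=\sqrt{1-L^{-2}}$.
\begin{itemize}
\item[a)] The maps $y^*$, $z^*$ and $\nabla\psi$ are $C$-Lipschitz, and so is $H$ on $\{\|z\|\le L\}$. Moreover, $\|y^*(0)\|\le L$ and $\|z^*(x)\|\le L$.
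\item[b)] We have $\|I-\beta D_yV\|\le\varrho$ everywhere. Hence $y\mapsto y-\beta V(x,y)$ and $z\mapsto z+\beta H_y(x,y^*(x),z)$ are $\varrho$-contractions, with fixed points $y^*(x)$ and $z^*(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $J=D_yV$ satisfies $\ip{Ja}a\ge\|a\|^2$ and $\|J\|\le L$. Therefore $\|J^{-1}\|\le1$ and $\|(I-\beta J)a\|^2\le(1-2\beta+\beta^2L^2)\|a\|^2$, which gives (b).

Strong monotonicity gives $\|y-y^*(x)\|\le\|V(x,y)\|$. Hence $\|y^*(0)\|\le L$ and $y^*$ is $L$-Lipschitz. The implicit function theorem gives \eqref{hyper}. The maps $J^{-1}$, $DV$ and $\nabla f$ are bounded and Lipschitz, and the other claims follow.
\end{proof}

\begin{lemma}\label{lem:gauss}
The following bounds hold.
\begin{itemize}
\item[a)] A bilinear or trilinear form on spaces of dimension at most $3r$, with independent $\mathcal N(0,1/r)$ coefficients, has norm at most $20$ with probability at least $1-e^{-20r}$.
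\item[b)] If $u$ is uniform on the unit sphere of $\R^D$, then $\PP(|\ip ua|>s\|a\|)\le2e^{-Ds^2/2}$. If $v\sim\mathcal N(0,I_r/r)$ and $0<s<1$, then $\PP(|\|v\|^2-1|>s)\le2e^{-rs^2/8}$.
\item[c)] If the entries of a vector $Y$ are polynomials of degree at most two in jointly Gaussian variables, then $\PP(\|Y\|^2\ge\EE\|Y\|^2/2)\ge1/324$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take a $1/6$-net of each unit sphere, of size at most $13^{3r}$. The norm is at most twice the maximum of the form over the nets. This maximum exceeds $10$ with probability at most $13^{9r}e^{-50r}\le e^{-20r}$. Part (b) states the standard spherical cap and chi-squared bounds. For (c), Gaussian hypercontractivity gives $\EE Y_i^4\le81(\EE Y_i^2)^2$ \cite[Chapter 5]{janson}. By Cauchy--Schwarz, $\EE\|Y\|^4\le81(\EE\|Y\|^2)^2$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\section{Section \ref{sec:intro} Auxiliary Results}
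\subsection{Proof of Proposition \ref{prop:est}}\label{app:est}
The limiting estimator is
\[
(\tilde H^0_x,\tilde H^0_y)=\ip{\nabla F-\nabla^2G_\sigma\,z_\sigma}u\,u,\qquad(\tilde H^0_z)_i=\ip{\nabla_yG_i}{u_y}\,(u_y)_i.
\]
For fixed vectors $a\in\R^d$ and $a'\in\R^m$,
\begin{equation}\label{gm}
\EE\|\ip au u\|^2=(d+2)\|a\|^2,\qquad\EE\|\ip{a'}{u_y}(u_y)_i\|^2\le3m_i\|a'\|^2.
\end{equation}
Let $z^{(j)}\in\R^d$ equal $z_j$ on the variables of follower $j$ and zero elsewhere. Put $h_{ij}=\nabla^2G_i\,z^{(j)}$. Then $\nabla^2G_\sigma z_\sigma=\sum_{i,j}\sigma_i\sigma_jh_{ij}$, whose mean over $\sigma$ is $\sum_ih_{ii}=DW^\top z$. Since $\EE uu^\top=I$, the estimator $\tilde H^0$ is unbiased.

The products $\sigma_i\sigma_j$ with $i<j$ are centered and orthonormal, so
\begin{equation}\label{signs}
\EE_\sigma\Big\|\sum_{i,j}\sigma_i\sigma_jh_{ij}\Big\|^2=\Big\|\sum_ih_{ii}\Big\|^2+\sum_{i<j}\|h_{ij}+h_{ji}\|^2\le\Big\|\sum_ih_{ii}\Big\|^2+2\sum_{i,j}\|h_{ij}\|^2.
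\end{equation}
Assumptions~\ref{as:smooth}(a) and~\ref{as:ext} now give
\begin{equation}\label{signs2}
\EE\|\nabla^2G_\sigma(p)z_\sigma\|^2\le3\chi L^2\|z\|^2.
\end{equation}
By Assumption~\ref{as:smooth}, also $\|\nabla F\|\le L$ and $\EE\|\nabla_yG_i\|^2\le2L^2(1+\|y-y^*(x)\|^2)$. Together with \eqref{gm}, this proves (a).

For (b), apply \eqref{signs} to the vectors $(\nabla^2G_i(p)-\nabla^2G_i(p'))z^{(j)}$ to get
\[
\EE\big\|\big(\nabla^2G_\sigma(p)-\nabla^2G_\sigma(p')\big)z_\sigma\big\|^2\le3\chi L^2\|p-p'\|^2\|z\|^2.
\]
Combine this with \eqref{signs2} at $p'$ for the vector $z-z'$, the Lipschitz continuity of $\nabla F$ and $\nabla G_i$, and \eqref{gm}.

For (c), each first difference quotient is within $L\mu\|u\|^2/2$ of its limit. The mixed quotient is the average of $u^\top\nabla^2G_\sigma(p+\mu au+\mu a'z_\sigma)z_\sigma$ over $(a,a')\in[0,1]^2$. It is therefore within $NL^2\mu(\|u\|+L)\|u\|$ of its limit. Multiplying by $\|u\|$ gives the claim.

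For (d), query every label at the points $p+\mu e+\mu z'$, where $e$ is zero or a coordinate vector and $z'\in\{0,z^{(1)},\dots,z^{(N)}\}$. First differences give the entries of $\nabla F$ and $W$, and mixed differences give the entries of every $h_{ii}$. Each has error at most $C\mu$. Summing the $h_{ii}$ and averaging over the labels gives $H(s)$ within $C\mu N\sqrt d$. \qed

\section{Section \ref{sec:lower} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}
\paragraph{Bounds before scaling.}
The entrywise map $t\mapsto(h(t_j))_j$ has bounded derivatives of orders one to three, because $\|a\odot b\|\le\|a\|\|b\|$. So does the radial function $a\mapsto\kappa(2\|a\|)$, in every dimension. Hence $\Lambda_k$ and $\gamma_k$ are bounded together with their first three derivatives. The same is true of $\varphi_k$, since $|t_k|\le2$ on its support.

As a function of $t$, the sum in $\Pi$ is bounded by $CT$ and has gradient norm at most $C\sqrt T$. Its Hessian is tridiagonal with bounded entries. Using $\|D\pi_R\|\le C$, $\|D^2\pi_R\|\le C/\sqrt T$ and \eqref{supports}, we get
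\[
\|\nabla\bar f\|\le C\sqrt T,\qquad\|\nabla^2\bar f\|\le C,\qquad\bar\psi(0)-\inf\bar\psi\le CT.
\]
Locally, $\Gamma_\zeta$ has at most one nonzero summand, and the bilinear map $(w,y)\mapsto A^k_\zeta(w)y$ has norm at most $20$. By the product rule, $\Gamma_\zeta$ and its first three derivatives are bounded by $C$. Its pseudo-gradient $\Xi_\zeta=(\partial_{y_i}\Gamma_{\zeta,i})_i$ is
\begin{equation}\label{Xi}
\Xi_\zeta=\sum_k\gamma_k(t)\Big[\kappa(\|y\|)\diag A^k_\zeta(\bar w)+\big(A^k_\zeta(\bar w)y\big)\odot\nabla_y\kappa(\|y\|)\Big].
\end{equation}
This vanishes for $\|y\|\ge2$. By regularity, $\Xi_\zeta$ and its first two derivatives are bounded by $C$. None of these constants depends on $C_1$.

\paragraph{Bounds after scaling.}
Put $c_1=\delta_0^2/(4C_1^2)$. The hypotheses and \eqref{scales} give
\[
C_1\theta\le\lambda\le1,\qquad\tau\le\frac\tau\lambda=\frac1{C_1}\sqrt{\frac\chi N}\le\frac1{C_1},\qquad1\le T\le\frac1{C_1^2\theta^2}\le\frac1\epsilon.
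\]
Thus $\|\nabla F\|\le2+C\theta\sqrt T\le2+C/C_1$ and $\|\nabla^2F\|\le C\theta/\lambda\le C/C_1$.

The function $G_i-y_i^2$ has gradient, Hessian and third derivative bounded by $C\tau\lambda$, $C\tau$ and $C\tau/\lambda$, respectively. Also $W=2y-\tau\lambda\,\Xi_\zeta(x/\lambda,y/\lambda)$. Hence $\|DW-(0,2I)\|\le C\tau$, and $DW$ is $(C\tau/\lambda)$-Lipschitz. For large $C_1$, these bounds give strong monotonicity and Assumption~\ref{as:smooth}(a). The two sums in Assumption~\ref{as:ext} are at most
\[
8+CN\tau^2\le16\chi\qquad\text{and}\qquad CN(\tau/\lambda)^2\|p-p'\|^2\le16\chi\|p-p'\|^2.
\]

\paragraph{The equilibrium.}
With $t$ and $\bar w$ evaluated at $x/\lambda$, consider
\[
y=\frac{\tau\lambda}{2S}\sum_\zeta\sum_k\gamma_k(t)\diag A^k_\zeta(\bar w).
\]
Its norm is at most $20R_0\tau\lambda<\lambda$. The cutoff in \eqref{Xi} therefore equals one near $y/\lambda$, and $V(x,y)=0$. So this vector is $y^*(x)$. In particular, $V(0,0)=0$, and $\|\nabla_yG_i(x,y^*(x),\zeta)\|\le2\lambda+C\tau\lambda\le4$, which gives Assumption~\ref{as:smooth}(b). By \eqref{array} and $\tau=\theta\sqrt S$,
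\[
\frac2{\sqrt N}\sum_iy_i^*(x)=\theta\lambda\sum_k\gamma_k(t)\ip{v_k}{\bar w}.
\]
Hence $\psi(x)=\theta\lambda\,\bar\psi(x/\lambda)$, and the initial gap is at most $C\theta\lambda T\le C/C_1\le4$. \qed

\end{document}
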